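# A Time–Accuracy Lower Bound for Fixed-Level Expectile Alternating Minimization under Gamma Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectile matrix factorization fits a low-rank matrix under an asymmetric squared loss with level $\omega$. Zhu, Niu, Kong and Li state that their alternating algorithm converges geometrically on noiseless data under restricted isometry. They also find in experiments that lowering $\omega$ improves recovery under chi-square noise. We show how far speed and accuracy can be combined in that noise model.

Let an $n\times n$ matrix with entries in a fixed positive interval be sampled at random, with $d\ge n^{\Omega(1)}$ entries per row on average and uncentered Gamma($\alpha$) noise. For every fixed rank we construct a well-conditioned matrix on which, with high probability, no fixed level keeps the algorithm's mean absolute error below a constant times
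$$\max\{(dT)^{-1/(1+\alpha)},\ d^{-1/\alpha}\}$$
from sweep $T$ onward. In rank one this bound is attained up to logarithmic factors once $T\ge C\log^2 n$. For the chi-square noise of the original experiments, error $O(d^{-2/3})$ therefore takes $\Omega(d^{2/3})$ sweeps in the worst case. In rank one, a decreasing level reaches that error, up to logarithms, in $O(\log^2 n)$ sweeps.

## 1 Introduction

A measured latency is a baseline plus a nonnegative delay. When the baselines form a low-rank matrix, least squares estimates the baseline plus the mean delay. Zhu, Niu, Kong and Li (2017) proposed *expectile matrix factorization* (EMF) for such skewed data. It uses the asymmetric loss of Newey and Powell (1987), whose level $\omega$ can be lowered to move the fit toward the baseline. Their theorem gives accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ sweeps of alternating minimization, for noiseless measurements with a restricted isometry property. Their synthetic experiment concerns matrix completion with chi-square noise, where the smallest level tried performs best.

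Other work suggests that fast convergence should survive noise. Alternating least squares converges geometrically in matrix completion (Jain, Netrapalli and Sanghavi 2013), also with noise (Hardt 2014). Gradient methods have similar guarantees for the Huber loss (Wang and Fan 2022) and for general losses under local curvature conditions (Cui and Xu 2026). Gamarnik and Misra (2016) analyze noiseless alternating least squares on positive rank-one matrices. For the expectile loss, Tran, Osipenko and Härdle (2014) study an alternating scheme and leave its total iteration count open, noting that it seems small in practice. These results do not determine the cost of the vanishing levels needed to recover a baseline.

We show that this cost is polynomial, in the completion model with Gamma noise described in Section 2. *First*, the limiting error at level $\omega$ is at least of order $\omega^{1/(1+\alpha)}$. *Second*, in every fixed rank there is a matrix on which the error stays of order one for order $1/(\omega d)$ sweeps. Together these give the main lower bound. *Third*, for $\alpha>1$ a polynomial slowdown also occurs on rank-one matrices with random factors. *Finally*, in rank one the main bound is tight up to logarithms, and a decreasing level removes the slowdown.

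Several ideas come from elsewhere. As $\omega\to0$, EMF becomes an underapproximation problem of the kind studied by Gillis and Glineur (2010). The scale $d^{-1/\alpha}$ is familiar from regression with one-sided errors (Smith 1994). In rank one, the updates resemble dual coordinate ascent for quadratically regularized transport (Lorenz, Manns and Meyer 2021). Slow progress at small regularization, and its cure by scaling, are known for the auction and Sinkhorn algorithms (Bertsekas 1988; Schmitzer 2019; Chen et al. 2022). Motwani (1994) used expansion to analyze matching algorithms on random graphs.

What is new here is that the stall occurs in every rank, under independent noise, from the algorithm's own initialization, and that in rank one it determines the optimal tradeoff. Our upper bound also needs its own argument, because the analogues of the transport marginals are controlled only up to constant factors.

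**Notation:** We write $r^+=\max(r,0)$, $r^-=\max(-r,0)$, $\|A\|_{\max}=\max_{ij}|A_{ij}|$, $\operatorname{osc}(p)=\max_i p_i-\min_i p_i$ and $L=\lceil\log_2 n\rceil$. A *line* is a row or a column. Sums of data, residuals or functions of them run over observed entries. Unless stated otherwise, positive constants $c,C$ depend only on the fixed parameters $\alpha,\theta,k,H$ below, and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over admissible targets and sampling rates.

## 2 Expectile Matrix Factorization with One-Sided Noise

Let $\mathcal M_k(H)$ be the set of $n\times n$ matrices of rank $k$ with entries in $[1,H]$. The following assumption holds throughout.

**Assumption 1.** The target $M^*$ lies in $\mathcal M_k(H)$. Each pair $(i,j)$ belongs to the observed set $\Omega$ independently with probability $R$, where $d:=nR\ge n^\theta$ for a fixed $\theta\in(0,1]$. On $\Omega$ we observe
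$$b_{ij}=M^*_{ij}+\xi_{ij}.$$
The $\xi_{ij}$ are independent of each other and of $\Omega$, with density $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$ on $x>0$, for a fixed $\alpha>0$.

For $\omega\in(0,1)$ and $X,Y\in\mathbb R^{n\times k}$, the EMF objective is
$$F(X,Y)=\sum_{(i,j)\in\Omega}\rho_\omega\big(b_{ij}-(XY^{\sf T})_{ij}\big),\qquad \rho_\omega(r)=\omega(r^+)^2+(1-\omega)(r^-)^2 .$$
We measure error by $\operatorname{MAE}(M)=n^{-2}\sum_{i,j=1}^n|M_{ij}-M^*_{ij}|$, which is within a factor $H$ of the mean relative error. We also write
$$\eta=\omega d .$$

## 3 Algorithm and Theoretical Results

**Algorithm 1** (Zhu et al. 2017).

1. Let $B$ be the data matrix with zeros outside $\Omega$. Let $X^{(0)}$ hold its top $k$ left singular vectors.
2. In sweep $t=1,2,\dots$, choose $Y^{(t)}\in\arg\min_Y F(X^{(t-1)},Y)$ and then $X^{(t)}\in\arg\min_X F(X,Y^{(t)})$.
3. Report $M^{(t)}=X^{(t)}Y^{(t)\sf T}$.

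Our proofs apply with or without the optional QR steps of the original. The guarantee of Zhu et al. bounds the error at all sweeps from some point on, so we study
$$\mathcal E_\omega(T)=\sup_{t\ge T}\operatorname{MAE}(M^{(t)}),\qquad \Phi(T)=\max\{(dT)^{-1/(1+\alpha)},\,d^{-1/\alpha}\}.$$

We first show that high accuracy requires a small level.

**Theorem 1 (Error floor).** *For every $M^*\in\mathcal M_k(H)$, w.h.p. and for all $\omega\in(0,1)$ at once,*
$$\liminf_{t\to\infty}\operatorname{MAE}(M^{(t)})\ge c\max\{\omega^{1/(1+\alpha)},\,d^{-1/\alpha}\}.$$

The main result shows what a small level costs.

**Theorem 2 (Time–accuracy lower bound).** *For every $k\ge1$ there are constants $H,c>0$ and, for all large $n$, a matrix $M^*\in\mathcal M_k(H)$ with $\sigma_1(M^*)\le2\sigma_k(M^*)$ that has the following properties. W.h.p., for all $\omega\in(0,1)$ and all $T\ge1$ at once:*

*(a) if $T\omega d\le c$, then $\operatorname{MAE}(M^{(T)})\ge c$;*

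*(b) $\mathcal E_\omega(T)\ge c\,\Phi(T)$.*

On this matrix, accuracy $\varepsilon$ takes $\Omega(\varepsilon^{-1-\alpha}/d)$ sweeps, even if the level is chosen after seeing the data. The matrix has a few low rows that block the columns. Such rows need not be planted, as the next result shows.

**Theorem 3 (Random factors).** *Let $k=1$, $\alpha>1$ and $M^*=uv^{\sf T}$, where the entries of $u$ and $v$ are independent and uniform on $[1,2]$, independently of the sampling and noise. Put $s=d^{-1/(1+\alpha)}$. W.h.p., for all $\omega\in(0,1)$ and $T\ge1$,*
$$\mathcal E_\omega(T)\ge c\,\big(s/(dT)\big)^{1/(1+\alpha)} .$$

In rank one, the exponents in Theorem 2 cannot be improved.

**Theorem 4 (Tightness in rank one).** *For $k=1$ and every $H$ there are constants $C_3,c_3,C>0$ and $\varrho\in(0,1)$ with the following property. Put $\omega_-=(C_3L^2/d)^{1+1/\alpha}$ and $\omega_+=c_3L^{-1-\alpha}$. For every $M^*\in\mathcal M_1(H)$, w.h.p.:*

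*(a) For all $\omega\in[\omega_-,\omega_+]$ and all $t\ge CL^2(1+1/(\omega d))$,*
$$\|M^{(t)}-M^*\|_{\max}\le CL\,\omega^{1/(1+\alpha)}.$$

*(b) For every $T\ge CL^2$, some deterministic level gives $\|M^{(t)}-M^*\|_{\max}\le CL^{1+2/\alpha}\Phi(T)$ for all $t\ge T$.*

*(c) Split the sweeps into blocks of length $L$, and use level $\max\{\varrho^m\omega_+,\omega_-\}$ in block $m=0,1,\dots$. Then $\|M^{(t)}-M^*\|_{\max}\le CL^{1+2/\alpha}d^{-1/\alpha}$ for all $t\ge CL^2$.*

All proofs follow the references.

## 4 Consequences for Skewed Synthetic Data

The synthetic noise of Zhu et al. is $0.5\chi^2_3$, which is exactly the case $\alpha=3/2$. For targets in $\mathcal M_k(H)$, our results give the following picture.

- A constant level, such as $\omega=0.1$, leaves a limiting error bounded away from zero as $n$ grows.
- On the matrix of Theorem 2, error $O(d^{-1/2})$ takes $\Omega(d^{1/4})$ sweeps, and error $O(d^{-2/3})$ takes $\Omega(d^{2/3})$ sweeps.
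- On the random matrices of Theorem 3, error $O(d^{-2/3})$ takes $\Omega(d^{4/15})$ sweeps.
- In rank one with $C\log^2n$ sweeps, the best fixed level has worst-case error $d^{-2/5}$, while a decreasing level achieves $d^{-2/3}$, both up to logarithms.

These statements are asymptotic, and we report no simulations.

## 5 Concluding Remarks

Under Gamma noise, lowering the expectile level reduces bias but can stall alternating minimization. We proved a lower bound on the resulting tradeoff in every fixed rank and matched it in rank one up to logarithms. The bound concerns Algorithm 1 with its spectral start, a fixed level and uncentered data. It does not cover other algorithms, such as one that first subtracts a known noise expectile. Whether Theorem 4 extends to higher rank remains open.

## Preliminaries

Split $\{1,\dots,n\}$ into $k$ *groups* by residue modulo $k$, and let $g(i)\in\{1,\dots,k\}$ be the group of $i$. Let $G_x$ be the bipartite graph of observed pairs with $\xi_{ij}\le x$. Write $G_x(I,J)$ for its edges between a row set $I$ and a column set $J$.

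**Lemma 1.** *Fix $z\ge0$ and $x_0>0$. The following hold w.h.p., with constants independent of $M^*$ and $H$.*

*(a) Every line has at most $2d$ observations and satisfies $\sum\xi_{ij}^2\le Cd$. In each group it has at least $c_zd$ observations with $\xi_{ij}\ge z$.*

*(b) For all $0<x\le x_0$, the graph $G_x$ has at most $C_0(ndx^\alpha+L)$ edges, and its minimum degree is at least $c_0dx^\alpha-C_0L$.*

*(c) For all $0<x\le x_0$ and all $I,J$,*
$$c_0Rx^\alpha|I||J|-C_0L(|I|+|J|)\le|G_x(I,J)|\le C_0Rx^\alpha|I||J|+C_0L(|I|+|J|).$$

*Here $c_0$ and $C_0$ may depend on $x_0$.*

*Proof.* A binomial variable $N$ with mean $m$ lies outside $[m/2-t,\,2m+t]$ with probability at most $2e^{-t}$, by Markov's inequality for $e^{\pm N}$. Also $\Pr(\xi\le x)\asymp x^\alpha$ on bounded intervals.

Take $t=3L$ for the counts in (a) and (b), and $t=3L(|I|+|J|)$ in (c). Apply a union bound over lines, nonempty sets, and the $O(L)$ powers of two in $[n^{-2/\alpha},2x_0]$. Monotonicity in $x$ covers the other values, and below this grid the lower bounds are trivial.

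Finally, $\max\xi_{ij}\le CL$ w.h.p. Truncation at that value and Bernstein's inequality bound the sums of squares. ∎

**Lemma 2.** *Let $\bar B=\mathbb EB=R(M^*+\alpha\mathbf 1\mathbf 1^{\sf T})$ and $\epsilon_n=\sqrt{L/d}$, and fix $c'>0$. W.h.p., $\|B-\bar B\|_2\le Cd\epsilon_n$, and every unit singular pair $(\hat x,\hat y)$ of $B$ with singular value $\sigma\ge c'd$ satisfies*
$$\|\hat x-\bar B\hat y/\sigma\|_\infty=O(\epsilon_n/\sqrt n).$$

*Proof.* We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). It states that independent centered $n\times n$ matrices $Z_l$ with $\|Z_l\|_2\le b$ satisfy
$$\Pr\Big(\big\|\textstyle\sum Z_l\big\|_2\ge t\Big)\le2n\exp\big(-t^2/(2v+2bt/3)\big),$$
where $v=\max\{\|\sum\mathbb EZ_lZ_l^{\sf T}\|_2,\|\sum\mathbb EZ_l^{\sf T}Z_l\|_2\}$. Truncating the noise at $CL$ changes no observation w.h.p., and changes each mean by at most $n^{-3}$. Then $b\le CL$ and $v\le Cd$, which gives the first claim.

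For the second claim we use a Neumann expansion, as in Eldridge, Belkin and Wang (2018). Let $W$ and $P$ be the symmetric dilations of $B-\bar B$ and $\bar B$, and let $z=(\hat x,\hat y)$. From $\sigma z=Pz+Wz$ we obtain
$$z=\sum_{l=0}^{m-1}\sigma^{-l-1}W^lPz+\sigma^{-m}W^mz .$$
The scalar Bernstein inequality gives $\|WP\|_{\max}\le CR\sqrt{dL}$ w.h.p. Hence $\|WPz\|_\infty\le Cd^2\epsilon_n/\sqrt n$. The absolute row sums of $W$ are at most $Cd$ by Lemma 1(a). For fixed $m$, each term with $l\ge1$ is therefore $O(\epsilon_n/\sqrt n)$ entrywise. The remainder has norm $O(\epsilon_n^m)$, which is small enough for $m=\lceil2/\theta\rceil+1$. ∎

**Lemma 3.** *Let $E\in\mathbb R^{n\times n}$ have rank at most $2k$ and mean absolute entry at most $\varepsilon$. For each $\delta\in(0,1)$ there are sets $I,J$, each of size at least $(1-\delta)n$, such that $|E_{ij}|\le2k\varepsilon/\delta^2$ on $I\times J$.*

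*Proof.* Give the row space of $E$ the norm $\|z\|=n^{-1}\|z\|_1$. By Auerbach's lemma it has a basis of unit vectors $z_l$ whose coordinate functionals have norm one. Thus $|E_{ij}|\le\|E_{i\cdot}\|\sum_l|z_l(j)|$. The first factor averages at most $\varepsilon$ over $i$, and the second averages at most $2k$ over $j$. Apply Markov's inequality to each. ∎

For a fitted matrix $M$ and $(i,j)\in\Omega$, put
$$r_{ij}=b_{ij}-M_{ij},\qquad \psi(r)=\omega r^+-(1-\omega)r^-,\qquad \phi_{ij}=M_{ij}\psi(r_{ij}).$$

**Lemma 4.** *A line that has just been updated satisfies $\sum\phi_{ij}=0$. On the event of Lemma 1, every line with $\sum\phi_{ij}=0$ satisfies $\sum|\phi_{ij}|\le C\eta$.*

*Proof.* Rescaling an updated line cannot lower its loss, and $\rho_\omega'=2\psi$. This gives the first claim. If $r_{ij}\ge0$, then $\phi_{ij}\le\omega b_{ij}^2/4$. If $r_{ij}<0$, then $M_{ij}>0$ and $\phi_{ij}<0$. Hence $\sum|\phi_{ij}|=2\sum\phi_{ij}^+\le C\omega d$. ∎

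## Proofs

### Roadmap

Theorem 1 follows from the preliminaries. Theorem 2 rests on Lemmas 5 and 6, which show that each updated line is held in place by a few entries. Theorems 3 and 4 use logarithmic coordinates and Lemmas 7 and 8.

**The hard matrix.** Call $\lceil1/R\rceil=o(n)$ fixed rows of group 1 *low*. Put $u_i=1$ on low rows and $u_i=2$ elsewhere. For a large constant $\Lambda$, define the rows of $U,V\in\mathbb R^{n\times k}$ and the target by
$$U_i=u_ie_{g(i)},\qquad V_j=e_{g(j)}+\mathbf 1/\Lambda,\qquad M^*=\Lambda UV^{\sf T}.$$
The entries of $M^*$ lie in $[1,2\Lambda+2]$. Its condition number is at most $(1+o(1))(1+k/\Lambda)\le2$.

For this matrix we write fitted matrices as $\Lambda XY^{\sf T}$. Call $X$ *$K$-close* if $\|X-U\|_{\max}\le K/\Lambda$, and use the same term for $Y$ relative to $V$. Put $\kappa=k(K+1)/\Lambda$. Each row $z$ of a $K$-close factor, with index in group $g$, has a number $\mu\in\{1,2\}$ such that
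$$|z\cdot h-\mu h_g|\le\kappa\|h\|_\infty\quad\text{for all }h\in\mathbb R^k. \tag{1}$$

**Lemma 5.** *There is $C_1\ge1$, depending only on $k$ and $\alpha$, with the following property. Fix $K\ge1$, and then fix $\Lambda$ large enough, with $\kappa\le1/12$. W.h.p., for every $\omega\le1/2$, an update from any $K$-close factor is unique and $C_1K$-close. Moreover, in every updated line and every group, the smallest observed residual lies in $[-C_1K\eta,\,0]$.*

**Lemma 6.** *Let $Z_0,Z_1,Z_2,\dots$ be the successive factors $X^{(0)},Y^{(1)},X^{(1)},\dots$, and let $D_t=\Lambda\|Z_t-Z_{t-2}\|_{\max}$. In the setting of Lemma 5, if $Z_{t-2},Z_{t-1},Z_t$ are $K$-close, then*
$$D_{t+1}\le6C_1K\eta+6\kappa D_t .$$

**Rank one.** Write $M^*=uv^{\sf T}$ with $u,v\in[1,H]^n$. The sampling graph is connected w.h.p., since $d\gg\log n$. By the Perron–Frobenius theorem, the top singular pair of $B$ can be taken positive. An update from a positive factor is positive, since otherwise all residuals in some line would be positive and that line would not be optimal. For positive factors $x,y$ define
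$$p_i=\log\frac{x_i}{u_i},\qquad q_j=\log\frac{v_j}{y_j},\qquad \ell_{ij}=\log\frac{b_{ij}}{M^*_{ij}},\qquad f_{ij}=(p_i-q_j-\ell_{ij})^+ .$$
Then $M_{ij}=M^*_{ij}e^{p_i-q_j}$. We call $f_{ij}=(\log(M_{ij}/b_{ij}))^+$ the *load* of an observed entry.

We have $\sigma_1(B)\ge\mathbf 1^{\sf T}B\mathbf 1/n\ge cd$. Also $\bar B\hat y$ is a positive multiple of $u+\beta\mathbf 1$, where $\beta=\alpha\mathbf 1^{\sf T}\hat y/v^{\sf T}\hat y\in[\alpha/H,\alpha]$. After rescaling the initial unit vector, Lemma 2 gives
$$p^{(0)}_i=\log(1+\beta/u_i)+O(\epsilon_n),\qquad \operatorname{osc}(p^{(0)})\le S_0:=1+\log(1+\alpha). \tag{2}$$

**Lemma 7.** *In rank one there are constants $a,A>0$ such that w.h.p., for every $\omega\le1/2$ and every update from a positive factor, each updated line satisfies the following.*

*(a) It has an observed entry with $p_i-q_j\ge\ell_{ij}$, and its total load is at most $A\eta$.*

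*(b) If the fixed vector ($p$ or $q$) has oscillation at most $S_0+1$, its total load is at least $a\eta$.*

**Lemma 8.** *In rank one there are constants $C_2\ge1$ and $\gamma\in(0,1)$ such that the following holds w.h.p. for all $\omega\le1/2$ and $0<S\le S_0$. Put*
$$\tau=C_2\,\omega^{1/(1+\alpha)},\qquad w=\gamma\min\{S,\eta/L\},$$
*and suppose $w\ge4L\tau$. From any $p$ with $\operatorname{osc}(p)\le S$, running $L$ sweeps gives $\operatorname{osc}(p)\le S-w/2$. Each of these sweeps has $\|M-M^*\|_{\max}\le CS$.*

### Proof of Lemma 5

In this proof $C$ depends only on $k$ and $\alpha$. We treat column $j$; rows are handled in the same way. Write $y_j=V_j+h/\Lambda$. The residuals are
$$r_i=\xi_{ij}-\nu_i-x_i\cdot h,\qquad \nu_i=\Lambda(x_i-U_i)\cdot V_j. \tag{3}$$
Rows of $U$ and $V$ have $\ell_1$ norm at most 2, so $|\nu_i|\le2K$. Apply (1) in a group where $|h_g|$ is largest. Lemma 1(a) then gives
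$$\textstyle\sum_i(x_i\cdot h)^2\ge d\|h\|_\infty^2/C. \tag{4}$$
In particular, the minimizer is unique.

By (1), $x_i\cdot\mathbf 1\in[1/2,5/2]$. So the competitor $h=-4K\mathbf 1$ has residuals in $[0,\xi_{ij}+12K]$. Since $\rho_\omega(r)\ge\omega r^2$, the minimizer satisfies
$$\textstyle\sum r_i^2\le\sum(\xi_{ij}+12K)^2\le CK^2d .$$
Thus $\sum|r_i|\le CKd$, and (3) and (4) give $\|h\|_\infty\le CK$.

The optimality condition is
$$\textstyle(1-\omega)\sum r_i^-x_i=\omega\sum r_i^+x_i. \tag{5}$$
Its inner product with $\mathbf 1$ yields $\sum r_i^-\le10\omega\sum r_i^+\le CK\eta$. This bounds all residuals from below.

Suppose that all residuals in some group $g$ are positive. The $g$th coordinate of $x_i$ is at least $1/2$ in that group, and at most $\kappa$ in absolute value elsewhere. Coordinate $g$ of (5) therefore gives
$$\frac\omega2\sum_{g(i)=g}r_i\le\kappa\Big(\sum r_i^-+\omega\sum r_i^+\Big)\le CK\kappa\,\omega d .$$
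But $r_i\ge\xi_{ij}-CK$. Lemma 1(a) with $z=CK+1$ shows that $\sum_{g(i)=g}r_i\ge c_zd$. This is a contradiction once $\Lambda$ is large. ∎

### Proof of Lemma 6

By symmetry, let $Z_{t-2},\dots,Z_{t+1}$ be $X,Y,X',Y'$. Let $r,r',r''$ be the residuals of $(X,Y)$, $(X',Y)$ and $(X',Y')$. Put $\eta'=C_1K\eta$. By Lemma 5, all these residuals are at least $-\eta'$.

Fix a row $i$ and let $h=\Lambda(x_i'-x_i)$, so that $h\cdot y_j=r_{ij}-r'_{ij}$. Every group has a column $j$ with $r'_{ij}\le0$, and hence with $h\cdot y_j\ge-\eta'$. By (1), every coordinate of $h$ is at least $-\eta'-\kappa D_t$. Applying (1) again gives, on all observed entries,
$$r'_{ij}\le r_{ij}+2\eta'+3\kappa D_t. \tag{6}$$

Now fix a column $j$ and let $h=\Lambda(y'_j-y_j)$, so that $x_i'\cdot h=r'_{ij}-r''_{ij}$. Every group has a row with $r''_{ij}\le0$, and for that row $x'_i\cdot h\ge-\eta'$. It also has a row with $r_{ij}\le0$, and for that row (6) gives $x_i'\cdot h\le3\eta'+3\kappa D_t$. By (1),
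$$\|h\|_\infty\le3\eta'+3\kappa D_t+\kappa\|h\|_\infty .$$
Rearranging proves the lemma. ∎

### Proof of Lemma 7

The fitted values are positive and $\sum\phi_{ij}=0$. So some entry has $M_{ij}\ge b_{ij}$, which means $p_i-q_j\ge\ell_{ij}$. Since $b_{ij}\ge1$ and $1-1/x\le\log x\le x-1$, we have
$$f_{ij}/2\le\phi^-_{ij}\le M_{ij}^2f_{ij}.$$
Part (a) now follows from Lemma 4.

For (b), note that $\psi(r)\le\omega r$. Hence $\sum M_{ij}^2\le\sum M_{ij}b_{ij}$ on the observed entries of the line. By Cauchy–Schwarz, $\sum M_{ij}^2\le\sum b_{ij}^2\le Cd$.

The fitted values of the line are within a factor $He^{S_0+1}$ of one another. At least $cd$ of them are observed, and one is at least 1. They therefore lie in a fixed interval $[c',C']$ with $c'>0$. At least $cd$ observed entries have $\xi_{ij}\ge C'$, and each of these has $\phi_{ij}\ge c'\omega$. Thus
$$\textstyle C'^2\sum f_{ij}\ge\sum\phi^-_{ij}=\sum\phi_{ij}^+\ge c\eta .\qquad∎$$

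### Proof of Lemma 8

For $x\le S_0$ we have $\{\xi_{ij}\le x\}\subset\{\ell_{ij}\le x\}\subset\{\xi_{ij}\le He^{S_0}x\}$. In this proof we may therefore redefine $G_x$ by the condition $\ell_{ij}\le x$, and keep Lemma 1(b,c) with new constants $c_0,C_0$. We choose $C_2$ large and then $\gamma$ small. Put
$$Q=a\eta/w,\qquad N=Q/(2C_0Rw^\alpha).$$
Then $Q\ge aL/\gamma\ge6C_0L$. We also have $d\tau^\alpha=C_2^{1+\alpha}\eta/\tau$ and $\eta/\tau\ge L$. For large $C_2$, every degree in $G_{\tau/2}$ is thus at least $(2A+a)\eta/\tau$. Below, "neighbor" refers to $G_w$, which contains $G_{\tau/2}$.

*Step 1: extreme values need many extreme neighbors.* For any $\lambda$, a line that has just been updated has two properties. The second requires the hypothesis of Lemma 7(b).

- **(i)** A row with $p_i>\lambda+\tau$ has at least $Q$ neighbors with $q_j>\lambda$. A column with $q_j<\lambda-\tau$ has at least $Q$ neighbors with $p_i<\lambda$.
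- **(ii)** If $\max p\le\lambda+w$, a column with $q_j>\lambda$ has at least $Q$ neighbors with $p_i>\lambda$. If $\min q\ge\lambda-w$, a row with $p_i<\lambda$ has at least $Q$ neighbors with $q_j<\lambda$.

In (i), each edge of $G_{\tau/2}$ to a vertex that fails the stated inequality has load at least $\tau/2$. There are at most $2A\eta/\tau$ such edges, leaving at least $a\eta/\tau\ge Q$. In (ii), every entry with positive load leads to a neighbor of the stated kind and has load less than $w$. The total load is at least $a\eta$, so there are at least $Q$ such entries.

Rescale so that the starting vector $p^0$ has entries in $[0,S]$. Denote the updates by $q^1,p^1,q^2,\dots$. Lemma 7(a) and property (i) give
$$\min p^{t-1}-\tau\le q^t_j\le\max p^{t-1},\qquad \min q^t\le p_i^t\le\max q^t+\tau .$$
Hence
$$p_i^t,\ q_j^t\in[-t\tau,\ S+t\tau]. \tag{7}$$
For $t\le L$ this interval has length at most $S+w/2\le\min\{2S,S_0+1\}$. This justifies using (ii) throughout, and it proves the claimed error bound.

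*Step 2: small sets shrink.* Suppose $|I|\le N$ and every vertex of a set $J$ on the other side has at least $Q$ neighbors in $I$. Lemma 1(c) gives
$$Q|J|\le Q|J|/2+C_0L(|I|+|J|).$$
Since $Q\ge6C_0L$, we get $|J|\le|I|/2$.

*Step 3: one end of the range is sparse.* Let $I=\{i:p_i^0>S-w\}$ and $J=\{j:q^1_j<w-\tau\}$. Suppose that both have more than $N$ elements. Since $2C_0L/N\le C_0Rw^\alpha\le C_0R(\gamma S)^\alpha$, Lemma 1(c) gives, for small $\gamma$,
$$|G_{S/2}(I,J)|\ge|I||J|\big(c_0R(S/2)^\alpha-2C_0L/N\big)\ge cRS^\alpha N|J| .$$
For $\gamma\le1/8$, each of these edges has load at least $S/4$ under $(p^0,q^1)$. Some column of $J$ then has total load at least $c\eta(S/w)^{1+\alpha}\ge c\eta\gamma^{-1-\alpha}$, with $c$ independent of $\gamma$. For small $\gamma$ this exceeds $A\eta$, a contradiction.

*Step 4: the sparse end empties.* If $|I|\le N$, put
$$I_t=\{i:p_i^t>S-w+t\tau\},\qquad J_t=\{j:q_j^{t+1}>S-w+t\tau\}.$$
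We argue by induction from $I_0=I$. By (7), (ii) and Step 2, $|J_t|\le|I_t|/2$. By (i) and Step 2, $|I_{t+1}|\le|J_t|/2$. Thus $I_L$ is empty, and $p^L$ has entries in $[-L\tau,\,S-w+L\tau]$.

If instead $|J|\le N$, put
$$J_t=\{j:q^t_j<w-t\tau\},\qquad I_t=\{i:p_i^t<w-t\tau\}.$$
Starting from $J_1=J$, the same facts give $|I_t|\le|J_t|/2$ and $|J_{t+1}|\le|I_t|/2$. Again $I_L$ is empty, and $p^L$ has entries in $[w-L\tau,\,S+L\tau]$.

In both cases $\operatorname{osc}(p^L)\le S-w+2L\tau\le S-w/2$. ∎

### Proof of Theorem 1

Work on the event of Lemma 1 and fix $\omega$. The objective is strongly convex in the vector of fitted values on $\Omega$. Each half-sweep minimizes it over a linear space that contains the preceding vector. These vectors are therefore bounded, and their successive differences tend to zero.

Take $\varepsilon>\liminf_t\operatorname{MAE}(M^{(t)})$ and a small constant $\delta$. Pass to a subsequence on which the error is at most $\varepsilon$, the fitted vectors converge, and Lemma 3 applied to $M^{(t)}-M^*$ gives the same sets $I,J$. By Lemma 4 and continuity, the limit $(M_{ij})_{(i,j)\in\Omega}$ has $\sum\phi_{ij}=0$ in every row and every column. On the observed part of $I\times J$ it satisfies
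$$|M_{ij}-M^*_{ij}|\le x:=2k\varepsilon/\delta^2 .$$
If $x>1/2$, then $\varepsilon\ge c$ and we are done. Assume $x\le1/2$.

By Lemma 1(a), at least $(c-4\delta)nd$ observed entries of $I\times J$ have $\xi_{ij}\ge2$. Each has $\phi_{ij}\ge\omega/2$. On the other hand, the zero row sums and Lemma 4 give
$$\sum_{I\times J}\phi_{ij}=-\sum_{I\times J^c}\phi_{ij}\le C\delta n\eta .$$
For small $\delta$ it follows that $\sum_{I\times J}\phi_{ij}^-\ge cn\eta$.

An entry of $I\times J$ with $\phi_{ij}<0$ has $M_{ij}>b_{ij}$, so it belongs to $G_x$. It also has $|\phi_{ij}|\le\min\{(H+1)x,\,C\eta\}$. Lemma 1(b) yields
$$n\eta\le C\min\{x,\eta\}\,(ndx^\alpha+L).$$
Bounding the minimum by $\eta$ gives $dx^\alpha\ge c$, so the term $L$ can be absorbed. Bounding it by $x$ then gives $x^{1+\alpha}\ge c\omega$. Since $x$ is a constant multiple of $\varepsilon$, the theorem follows. ∎

### Proof of Theorem 2

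Use the hard matrix, with $K_0=\alpha+1$ and $K=C_1^2K_0+1$. Put
$$\Delta=24(C_1KT\eta+\kappa K).$$
Choose $\Lambda$ large enough for Lemma 5 to apply with each of $K_0$, $C_1K_0$ and $K$. Enlarge $\Lambda$ and choose $c$ small so that $T\eta\le c$ implies $\omega\le1/2$ and $\Delta\le\min\{1,\alpha/40\}$. Assume $T\eta\le c$.

*Initialization.* We have $\bar B=R\Lambda X^\circ V^{\sf T}$, where
$$X^\circ=U+\frac{\alpha}{\Lambda+k}\mathbf 1\mathbf 1^{\sf T}.$$
By (1), the singular values of $X^\circ$ and $V$ are of order $\sqrt n$. Lemma 2 and Weyl's inequality give $\sigma_k(B)\ge cd$.

Lemma 2 then shows that the orthonormal initial factor equals $X^\circ G+O(\epsilon_n/\sqrt n)$ entrywise, for some $k\times k$ matrix $G$. Orthonormality forces $\|G^{-1}\|_2=O(\sqrt n)$. Multiplying by $G^{-1}$ does not change the fitted matrices, because the updates below are unique. We may therefore take $Z_0=X^\circ+O(\epsilon_n)$ entrywise, and this factor is $K_0$-close.

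*The factors barely move.* By Lemma 5, $Z_0,Z_1,Z_2$ are $(K-1)$-close, so $D_2\le2K$. Suppose that $Z_0,\dots,Z_t$ are $K$-close, with $2\le t<2T$. Summing Lemma 6 and using $6\kappa\le1/2$ gives
$$D_3+\dots+D_{t+1}\le24C_1KT\eta+12\kappa D_2\le\Delta. \tag{8}$$
Since $\Delta\le1$, the factor $Z_{t+1}$ is also $K$-close. By induction, (8) holds through sweep $T$.

*The first update is uneven.* Write $y_j^{(t)}=V_j+h^{(t)}_j/\Lambda$, and define
$$\zeta_j=\min\{(\xi_{ij}-\alpha)/u_i:\ g(i)=1,\ (i,j)\in\Omega\}.$$
In the first update, the offset in (3) is $\nu_i=\alpha+o(1)$. By (1), each residual in group 1 is within $\kappa K+o(1)$ of $\xi_{ij}-\alpha-u_ih^{(1)}_{j,1}$. The smallest of these residuals lies in $[-C_1K\eta,0]$, and $u_i\ge1$. Hence $|h_{j,1}^{(1)}-\zeta_j|\le\Delta$, and (8) gives
$$|h^{(T)}_{j,1}-\zeta_j|\le2\Delta .$$

Consider two sets of columns in group 1.

- $J_1$ contains those in which some low row is observed with $\xi_{ij}\le\alpha/4$. Here $\zeta_j\le-3\alpha/4$.
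- $J_2$ contains those in which no low row is observed with $\xi_{ij}\le\alpha/2$. Here $\zeta_j\ge-\alpha/2$.

There are between $1/R$ and $2/R$ low rows. A column of group 1 thus lies in $J_1$ with probability at least $1-e^{-\Pr(\xi\le\alpha/4)}$. It lies in $J_2$ with probability at least $\Pr(\xi>\alpha/2)^2$, since $1-R\pi\ge(1-\pi)^R$ for $\pi\in[0,1]$. Columns are independent, so $|J_1|,|J_2|\ge cn$ w.h.p.

For $g(i)=1$, $j\in J_1$ and $j'\in J_2$, we have $M^*_{ij}=M^*_{ij'}$. In contrast,
$$M^{(T)}_{ij'}-M^{(T)}_{ij}=x_i^{(T)}\cdot\big(h_{j'}^{(T)}-h_j^{(T)}\big)\ge\alpha/4-4\Delta-2\kappa K\ge\alpha/8 .$$
In each such row, the error is therefore at least $\alpha/16$ throughout $J_1$ or throughout $J_2$. This proves (a). None of the events used depends on $\omega$ or $T$.

For (b), if $T\omega d\le c$, apply (a) and $\Phi(T)\le1$. Otherwise $\omega>c/(dT)$, and Theorem 1 gives the bound. ∎

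### Proof of Theorem 3

Condition on $u,v$ and take $H=4$. Let $c_1$ be a small constant. If $T\eta>c_1s$, Theorem 1 gives the result. Assume $T\eta\le c_1s$.

Put $\zeta_j^{(t)}=\max_i(p_i^{(t)}-\ell_{ij})$, with the maximum over observed entries. Lemma 7(a) gives
$$\zeta_j^{(t-1)}-A\eta\le q_j^{(t)}\le\zeta_j^{(t-1)},\qquad \zeta_j^{(t)}\le q_j^{(t)}+A\eta .$$
It also gives each row $i$ a column $j$ with $p_i^{(t)}\ge q_j^{(t)}+\ell_{ij}\ge p_i^{(t-1)}-A\eta$. Hence $|\zeta_j^{(t)}-\zeta_j^{(t-1)}|\le A\eta$, and so
$$|q_j^{(T)}-\zeta_j^{(0)}|\le AT\eta\le Ac_1s. \tag{9}$$

By (2),
$$\log(1+\beta)-\zeta_j^{(0)}=\min_i\Big\{\log\frac{1+\beta}{1+\beta/u_i}+\ell_{ij}\Big\}+O(\epsilon_n).$$
Here $\epsilon_n=o(s)$ because $\alpha>1$. Put $\chi_{ij}=\max\{u_i-1,\xi_{ij}\}$. Uniformly in $\beta\in[\alpha/4,\alpha]$, the expression in braces lies between $c\min\{1,\chi_{ij}\}$ and $2\chi_{ij}$.

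For fixed $K\ge1$, w.h.p. there are $(1+o(1))Kns$ rows with $u_i\le1+Ks$. Each is observed in column $j$ with $\xi_{ij}\le Ks$ with probability of order $R(Ks)^\alpha=o(1)$. Since $ds^{1+\alpha}=1$, the number of such observations is binomial with mean of order $K^{1+\alpha}$.

By independence of the columns, w.h.p. a constant fraction of them have $\min_i\chi_{ij}\le s$, and a constant fraction have $\min_i\chi_{ij}>Ks$. For large $K$ and small $c_1$, (9) shows that the values $q^{(T)}_j$ on these two sets differ by at least $s$.

Every row thus has $|p_i^{(T)}-q_j^{(T)}|\ge s/2$ throughout one of the two sets. Therefore
$$\operatorname{MAE}(M^{(T)})\ge cs\ge c\,(s/(dT))^{1/(1+\alpha)}.\qquad∎$$

### Proof of Theorem 4

Put $C_3=4C_2/\gamma$, $c_3=(S_0/C_3)^{1+\alpha}$ and $S(\omega)=C_3L\omega^{1/(1+\alpha)}$. For $\omega\in[\omega_-,\omega_+]$ we have $S(\omega)\le\min\{S_0,\eta/L\}$. Lemma 8 therefore applies to every $S\in[S(\omega),S_0]$.

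(a) Start from the bound $S=S_0$ in (2). Each block of $L$ sweeps replaces $S$ by
$$\max\big\{S(\omega),\ S-\tfrac\gamma2\min\{S,\eta/L\}\big\}.$$
After $O(1+L/\eta)$ blocks we have $S\le\eta/L$. After $O(L)$ further blocks we have $S=S(\omega)$, and this bound persists. By Lemma 8, all later sweeps have error at most $CS(\omega)$.

(b) Let $C_4$ be the constant in (a). For $T\ge2C_4L^2$, take
$$\omega=\max\{\omega_-,\ 2C_4L^2/(dT)\}.$$
For large $n$ this level is at most $\omega_+$, and $T\ge C_4L^2(1+1/\eta)$. Part (a) gives the claim.

(c) Take $\varrho=(1-\gamma/2)^{1+\alpha}$, and let $\omega_m$ be the level in block $m$. Then
$$S(\omega_m)=\max\{(1-\gamma/2)^mS_0,\ S(\omega_-)\}.$$
If block $m$ starts with oscillation at most $S(\omega_m)$, Lemma 8 applies with $w=\gamma S(\omega_m)$. The block then ends with oscillation at most $S(\omega_{m+1})$. After $O(L)$ blocks the level is $\omega_-$, and every later sweep has error at most
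$$CS(\omega_-)\le C'L^{1+2/\alpha}d^{-1/\alpha}.\qquad∎$$
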